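# Privacy Conversion for Interactive Federated Learning on Non-iid Data: Round-Independent Sample Cost and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncated concentrated differential privacy (tCDP) implies $(\epsilon,\delta)$-differential privacy (DP), and federated learning uses it as an accounting tool for this reason. We prove a converse for arbitrary interactive protocols with an untrusted server. Suppose that a client's entire interaction is $(1,\delta_0)$-DP on $B$ records, where $B\delta_0=e^{-2\ell}$ and $4\le\ell\le B$. We construct a more private client that uses more records and stays within total variation $7e^{-\ell}$ of the original client run on a random subsample. For $\epsilon\le1$ and $\delta\le\epsilon\delta_0$, reaching $(\epsilon,\delta)$-DP multiplies the sample size by $O(\epsilon^{-1}(1+\log(\epsilon\delta_0/\delta)/\ell))$. This factor is optimal and does not depend on the number of rounds. If the client's dataset or its replies can be written in $\Lambda$ bits, pure $\epsilon$-DP costs a factor $O(\epsilon^{-1}(1+\Lambda/\ell))$, and tCDP with fixed finite parameters costs $O(1+(\log\Lambda)/\ell)$. Both are optimal for large $\Lambda$. In particular, when $\delta_0\le B^{-1-\Omega(1)}$ and records have polynomial length, tCDP with fixed finite parameters costs only a constant factor. The results assume countable alphabets, and the conversions are not claimed to be computationally efficient.**

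***Index Terms*—Federated learning, non-iid data, truncated concentrated differential privacy, interactive mechanisms, privacy amplification.**

## I. Introduction

Federated learning (FL) trains a model through many exchanges between a server and clients that hold differently distributed data. When the server is not trusted, everything a client sends must be private with respect to that client's records. Chen, Ding, Bao, Zhou and Jin [1] study this setting. They sample records without replacement, perturb gradients, track the loss with tCDP [2], and translate the result into $(\epsilon,\delta)$-DP. Their reason for adopting tCDP is to obtain a given level of privacy with less damage to the model.

However, tCDP is also a stronger requirement. Approximate DP allows an arbitrary leak with probability $\delta$, and useful tools such as propose-test-release [3] rely on that allowance. It is therefore natural to ask what a designer gives up by committing to tCDP. Can some federated protocol learn from far fewer records under approximate DP than any tCDP protocol can?

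The generic conversions that we know from the literature do not settle this question. They concern a single release or a client with one record. The single-release conversions either need an exponentially small $\delta$ or roughly square the sample size.

Interaction brings a further obstacle. One would like to remove the transcripts that leak too much, but a client cannot sample a whole transcript, because the server chooses the queries. Renormalizing the replies in every round creates a product of $T$ data-dependent factors. Aborting instead reveals a data-dependent stopping time.

We overcome this obstacle by arranging that every normalizing factor is *monotone* in a quantity that can be compared across datasets. Monotonicity survives products of any length. Our contributions are as follows.

1) We turn any interactive client with $B\delta_0\le e^{-4}$ and $B\ge4$ into a *ladder* of clients. Each rung imitates the original, and changing a record can be compensated by moving one rung (Theorem 1). The cost does not involve the number of rounds.
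2) By mixing the rungs, we obtain conversions to approximate DP with arbitrarily small $\delta$ and, under a bound on description length, to pure DP and tCDP (Theorems 2–4). They apply client by client, so they preserve statistical guarantees on non-iid data up to the sum of the simulation errors (Corollary 2).
3) We prove lower bounds that already hold for one round (Theorem 5). For approximate and pure DP they match in all parameters, in the ranges stated there. For tCDP they match once the description length is large enough. In these ranges, interaction adds nothing to the worst-case price of conversion.

Sections II and III contain related work and preliminaries. Section IV builds the ladder, Section V gives the privacy analysis, Section VI proves the lower bounds, and Section VII concludes. Table I lists the notation. Logarithms are natural, and $C,c$ denote absolute positive constants.

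TABLE I
MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $T$ | number of rounds |
| $B$, $m$ | records per client before and after conversion |
| $M^z$ | original strategy on $z\in\mathbb X^B$ |
| $G^x$ | $M$ run on a random subsample of $x\in\mathbb X^m$ |
| $\ell$ | initial privacy strength, $\delta_0=e^{-2\ell}/B$ |
| $\nu$ | a strategy that ignores the data |
| $\Lambda$ | a number with $M^z\le e^\Lambda\nu$ for all $z$ |

## II. Related Work

*Federated Learning With an Untrusted Server:* Our privacy model is that of [1], which is also called inter-silo record-level DP [4], [5]. Those works analyze particular optimization methods. We treat the protocol as arbitrary.

*Conversions Between Privacy Notions:* Mixing the output with a fixed distribution gives pure DP when $\delta$ is inversely proportional to the size of the output space [6]. Lin et al. [7] develop purification by post-processing, with $\log(1/\delta)$ on the order of the output dimension. Bun et al. [8] amplify $\delta$ for statistical tasks with finitely many outcomes. Their route goes through replicability and has a near-quadratic sample cost.

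Blanc, Pires and Pitassi [9] obtain Rényi DP with polynomial overhead. They identify a doubly logarithmic dependence on the size of the output space and show that it is necessary. A lemma reducing polynomially small $\delta$ for learners appears in [10]. These results concern one release, and [8], [9] are the closest to ours. Our sample size is linear in $B$, which improves on theirs even for $T=1$. For clients with one record, a conversion to pure local DP is given in [11].

*Ideas Used in Our Proofs:* The backward recursion in Lemma 3 is of the kind used by Lyu [12] for interactive composition. Randomizing over a family that shifts by one index when a record is deleted is the idea of the shifted inverse mechanism [13]. Deletion-based stability is also used in [14]. Subsampling has been used to obtain a two-sided guarantee from a thresholded release [15]. Our tCDP weights imitate the tails of the sinh-normal distribution [2]. The lower bounds apply standard group privacy [2], [16] to a form of partition selection [17]. The new step is to apply the monotone operation of Lemma 4 to a linear combination of strategies.

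## III. Preliminaries

### A. Federated Protocols

Records, queries and replies belong to countable sets $\mathbb X$, $\mathbb A$ and $\mathbb Y$. The number of rounds $T$ is finite but arbitrary. A *history* of one client is a sequence $v=(a_1,y_1,\dots,a_t,y_t)$ with $0\le t\le T$. It is *complete* if $t=T$.

*Definition 1. (Flow):* A flow is a real function $f$ on histories such that
$$\sum_y f(v,a,y)=f(v)$$
for every incomplete $v$ and every $a$, with absolutely convergent sums. Its *mass* is $f(\varnothing)$. A *strategy* is a nonnegative flow of mass one.

A randomized client defines a strategy by letting $f(v)$ be the probability of the replies in $v$ given its queries. Conversely, a strategy is executed by replying $y$ with probability $f(v,a,y)/f(v)$. A convex combination of strategies is executed by secretly choosing one at the start. Inequalities between flows are pointwise. A *mechanism* on $B$ records is a family of strategies $(M^z)_{z\in\mathbb X^B}$.

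An *environment* maps each incomplete history to the next query. For a fixed environment, a strategy $f$ is a probability distribution on the complete histories consistent with it, and $f(E)$ denotes the probability of an event. Let $d(f,f')$ be the supremum over environments of the total variation distance. Randomized environments are covered by conditioning on their coins.

### B. Differential Privacy

Two datasets are *adjacent* if they differ in at most one position.

*Definition 2:* A mechanism is $(\epsilon,\delta)$-DP if $M^z(E)\le e^\epsilon M^{z'}(E)+\delta$ for all adjacent $z,z'$, all environments and all events $E$. It is $(\rho,\omega)$-tCDP [2] if the Rényi divergence satisfies $D_\alpha(M^z\|M^{z'})\le\rho\alpha$ for all such pairs and environments and all $1<\alpha<\omega$. The case $\omega=\infty$ is zero-concentrated DP [16].

*Lemma 1. (Subsampling [18]):* Run an $(\epsilon,\delta)$-DP mechanism on $B$ records drawn uniformly without replacement from $m$ records. With $q=B/m$, the result is $(\log(1+q(e^\epsilon-1)),q\delta)$-DP.

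The lemma applies to interactive mechanisms by fixing the environment. The next lemma follows from a standard identity, also found in [18].

*Lemma 2:* Suppose that a mechanism is $(u,\delta(u))$-DP for every $u\ge0$. For $\lambda>0$, its transcript laws $P,P'$ on adjacent datasets satisfy
$$e^{\lambda D_{\lambda+1}(P\|P')}\le1+2\lambda(\lambda+1)\int_0^\infty e^{\lambda u}\delta(u)\,du .$$

*Proof:* We may assume that the integral is finite, so that $P$ and $P'$ have the same support. With $\alpha=\lambda+1$, Taylor's formula gives
$$t^\alpha=1+\alpha(t-1)+\alpha\lambda\int_0^\infty\left[e^{\lambda u}(t-e^u)_++e^{-\alpha u}(1-e^ut)_+\right]du .$$
Substitute $t=P/P'$ and average under $P'$. Each positive part has mean at most $\delta(u)$. ∎

### C. Threat Model

The environment of a client consists of the server and all other clients. They may collude and choose queries adaptively, and they see all replies. They do not see the client's coins. The participation schedule is part of the environment, with an idle round represented by a special query. Running time is not modeled.

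## IV. A Ladder of Private Client Strategies

### A. Problem Formulation

*Definition 3:* A mechanism $M$ on $B$ records is *$\ell$-private* if $4\le\ell\le B$ and it is $(1,\delta_0)$-DP with $\delta_0=e^{-2\ell}/B$. It is *$\Lambda$-bounded* if some strategy $\nu$ satisfies $M^z\le e^\Lambda\nu$ for all $z$.

By Lemma 1, any constant initial value of $\epsilon$ can be reduced to $1$ at constant cost without increasing $B\delta_0$.

If $\mathbb Y$ is finite, uniform replies give $\Lambda=T\log|\mathbb Y|$. If $\mathbb X$ is finite, the average of all $M^z$ gives $\Lambda=B\log|\mathbb X|$. The second value depends on neither the number of rounds nor the model size.

For $x\in\mathbb X^m$, put $G^x=\mathbb E_S M^{x_S}$, where $S$ is a uniform ordered tuple of $B$ distinct indices.

*Definition 4. (Simulation):* A mechanism $Q$ on $m\ge B$ records *$\gamma$-simulates* $M$ if $d(Q^x,G^x)\le\gamma$ for every $x$.

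A uniform subsample of a uniform subsample is uniform. Hence errors add along a chain of simulations, and subsampling itself has error zero. Our goal is to simulate $M$ under a stronger privacy requirement while keeping $m/B$ small.

### B. Proposed Algorithm

The algorithm has three ingredients: reserves, rectification and random pools.

*Reserves:* We first cover the failures of $M$ by flows of small mass. Each of these flows depends on one dataset only.

*Lemma 3:* If $M$ is $\ell$-private, there are nonnegative flows $R^z$, each of mass $\eta=2e^{-2\ell}$, such that all adjacent $z,z'$ satisfy
$$M^z-R^z\le 8M^{z'}+3R^{z'}.\tag{1}$$

*Proof:* Fix adjacent $z,z'$. On complete histories let $V=(M^z-eM^{z'})_+$. On the others define
$$V(v)=\sup_a\sum_yV(v,a,y).$$
Backward induction gives $(M^z-eM^{z'})_+\le V\le M^z$. Consider an environment that attains each supremum up to a factor $1-\xi$. Privacy against it gives $(1-\xi)^TV(\varnothing)\le\delta_0$, and so $V(\varnothing)\le\delta_0$.

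Fix a reply $y_0$. Define $W(\varnothing)=\delta_0$ and
$$W(v,a,y)=V(v,a,y)+\mathbf 1\{y=y_0\}\Big(W(v)-\sum_{y'}V(v,a,y')\Big).$$
This is a flow, and forward induction gives $W\ge V$. Call it $W^{z,z'}$. It is nonnegative, has mass $\delta_0$, and satisfies $M^z\le eM^{z'}+W^{z,z'}$.

Now fix a dummy record, and let $z(j)$ be $z$ with the dummy in position $j$. Put
$$R^z=\sum_{j=1}^B\big(W^{z,z(j)}+W^{z(j),z}\big).$$
Its mass is $2B\delta_0=\eta$. If $z$ and $z'$ agree outside position $j$, then $z(j)=z'(j)$, and
$$M^z\le R^z+eM^{z(j)}\le R^z+e^2M^{z'}+eR^{z'}.\qquad∎$$

*Rectification:* Subtracting a reserve from a strategy produces a flow that may be negative in places. For any flow $f$, with positive and negative parts $f_+$ and $f_-$, define
$$r_f(v,a)=\left(1-\frac{\sum_yf(v,a,y)_-}{\sum_yf(v,a,y)_+}\right)_+,$$
with value zero when the denominator vanishes. For a history $v$ with $t$ rounds and prefixes $v_0,\dots,v_t$, set
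$$\mathcal Z[f](v)=f(v)_+\prod_{j=0}^{t-1}r_f(v_j,a_{j+1}).\tag{2}$$

*Lemma 4:* $\mathcal Z[f]$ is a nonnegative flow of mass $f(\varnothing)_+$, and:

a) $\mathcal Z[f]\le f_+$;

b) $\mathcal Z[\beta f]=\beta\mathcal Z[f]$ for $\beta>0$;

c) if $f\le f'$, then $\mathcal Z[f]\le\mathcal Z[f']$.

*Proof:* Since $f$ is a flow, $r_f(v,a)\sum_yf(v,a,y)_+=f(v)_+$. This identity shows that (2) is a flow. Part a) holds because $r_f\le1$, and b) holds because $r_{\beta f}=r_f$.

If $f\le f'$, then $f_+\le f'_+$ and $f_-\ge f'_-$. Hence $r_f\le r_{f'}$, and every factor in (2) is at most the corresponding factor for $f'$. ∎

When $f$ has positive mass, the strategy $\mathcal Z[f]/f(\varnothing)$ replies $y$ with probability proportional to $f(v,a,y)_+$. Part c) is the reason that $T$ never enters our bounds.

*Random Pools:* Fix an integer $K\ge1$ and a strategy $\nu$. Set
$$\theta=\min\{1/4,\ \ell/K\},\qquad m_0=\lceil15B/\theta\rceil,\qquad b_k=e^{-\ell+k\theta}\quad(0\le k\le K).$$
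Then $2\eta\le b_k\le1$. Also $m_0\ge K$, because $B\ge\ell$.

For a pool $A\subseteq[m]$ with $|A|\ge B$, let $G_A$ and $R_A$ be the averages of $M^{x_S}$ and $R^{x_S}$ over ordered $B$-tuples $S$ of distinct elements of $A$. Define the strategy
$$F_{k,A}=\begin{cases}\mathcal Z[b_kG_A-R_A]/(b_k-\eta),&|A|\ge2m_0-k,\\ \nu,&\text{otherwise.}\end{cases}\tag{3}$$
It depends only on the records in $A$. The $k$-th *rung* is $P_k^x=\mathbb E_AF_{k,A}$, where $A$ is a uniform subset of $[m]$. Algorithm 1 describes its execution.

**Algorithm 1:** Client strategy for rung $k$.

```
Input: records x_1, ..., x_m and rung index k
Put each index in A independently with probability 1/2; keep A secret
if |A| < 2*m_0 - k then
    follow ν in all rounds
else
    v ← empty history
    for t = 1 to T do
        receive the query a
        send y with probability proportional to
            max{0, b_k*G_A(v,a,y) - R_A(v,a,y)}
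        v ← (v,a,y)
```

### C. Analysis

*Theorem 1. (Ladder):* Let $M$ be $\ell$-private and let $m\ge512B(1+K/\ell)$. For all adjacent $x,x'\in\mathbb X^m$,
$$P_k^x\le P_k^{x'}+2P_{k+1}^{x'}\qquad(0\le k<K).\tag{4}$$
Moreover, for $0\le k\le K$,
$$P_k^x\le2G^x+\nu,\qquad d(P_k^x,G^x)\le3e^{-\ell}.\tag{5}$$

*Proof:* We first prove that, for $k<K$, $i\in A$ and $A'=A\setminus\{i\}$,
$$F_{k,A}\le2F_{k+1,A'}.\tag{6}$$
The pairs $(k,A)$ and $(k+1,A')$ fall in the same case of (3). In the second case both strategies equal $\nu$.

In the first case $|A|\ge m_0$, so $q=B/|A|\le\theta/15$. Let $G_*$ and $R_*$ be the averages over the tuples that contain $i$. Then
$$G_A=(1-q)G_{A'}+qG_*,\qquad R_A=(1-q)R_{A'}+qR_*.$$
In a uniform tuple containing $i$, replace $i$ by a uniform unused element of $A$. The result is a uniform tuple from $A'$. Averaging (1) over this coupling gives $G_*-R_*\le8G_{A'}+3R_{A'}$. Since $b_k\le1$ and reserves are nonnegative,
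$$b_kG_*-R_*\le8b_kG_{A'}+3R_{A'}.$$
Using $(1+7q)/(1-4q)\le e^{15q}\le e^\theta$, we obtain
$$b_kG_A-R_A\le(1+7q)b_kG_{A'}-(1-4q)R_{A'}\le(1-4q)\,(b_{k+1}G_{A'}-R_{A'}).$$
Parts b) and c) of Lemma 4 now give
$$F_{k,A}\le\frac{b_{k+1}-\eta}{b_k-\eta}\,F_{k+1,A'}.$$
The ratio is at most $1+2(e^\theta-1)\le2$, which proves (6).

Suppose that $x$ and $x'$ agree outside position $i$. Let $Y_k$ be the average of $F_{k,A}$ over pools that omit $i$. It is the same for both datasets, and $P_k^{x'}\ge Y_k/2$ for every $k$. By (6), $P_k^x\le Y_k/2+Y_{k+1}$. This proves (4).

In the first case of (3), Lemma 4a) gives $F_{k,A}\le G_A/(1-\eta/b_k)$. Therefore $F_{k,A}\le2G_A$ and $d(F_{k,A},G_A)\le\eta/b_k\le2e^{-\ell}$. Conditional on any size $|A|\ge B$, the average of $G_A$ is $G^x$. Finally, $m\ge8m_0$, so Hoeffding's inequality bounds the probability of the second case by $e^{-m/8}\le e^{-\ell}$. Both parts of (5) follow. ∎

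*Remark 1:* The levels $b_k$ grow geometrically, so each unit of sample overhead provides $\Omega(\ell)$ rungs. This is why a smaller initial $\delta_0$ makes every conversion below cheaper.

## V. Privacy Analysis

We now let the client choose a rung secretly at the start. The distribution of that choice determines the privacy notion.

### A. Approximate Differential Privacy

*Theorem 2:* Let $M$ be $\ell$-private, $0<\epsilon\le1$ and $0<\delta\le\epsilon\delta_0$. Whenever
$$m\ge\frac{CB}{\epsilon}\left(1+\frac{\log(\epsilon\delta_0/\delta)}{\ell}\right),$$
some $(\epsilon,\delta)$-DP mechanism $Q$ on $m$ records $4e^{-\ell}$-simulates $M$. For any prescribed strategy $\nu$, it can be chosen with $Q^x\le2G^x+\nu$.

*Proof:* Let $K=\lceil\max\{\ell,\log(\epsilon\delta_0/\delta)\}\rceil$. Build the ladder on $m_1=\lceil512B(1+K/\ell)\rceil$ records, and put
$$H^x=\sum_{k<K}e^{-k}P_k^x,\qquad L^x=e^{-K}(2G^x+\nu).$$
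By (4) and (5), $H^x\le(1+2e)H^{x'}+2eL^{x'}$. Since $G$ is $(1,\delta_0)$-DP, we also have $L^x(E)\le eL^{x'}(E)+2e^{-K}\delta_0$.

The mass of $H^x+L^x$ is at least one and does not depend on $x$. Dividing by it gives a $(\log9,\,2e^{-K}\delta_0)$-DP mechanism. This mechanism is a mixture of rungs and of $(2G^x+\nu)/3$, so it is at most $2G^x+\nu$. Its simulation error is at most $3e^{-\ell}+e^{-K}\le4e^{-\ell}$.

Run it on a subsample of $m\ge8m_1/\epsilon$ records. The last two properties are preserved, and Lemma 1 gives $(\epsilon,\delta)$-DP. ∎

*Corollary 1:* There is a constant $C_0\ge1$ such that, for every $\ell'\ge\ell$, an $\ell$-private mechanism on $B$ records is $4e^{-\ell}$-simulated by an $\ell'$-private mechanism on $B'=\lceil C_0B\ell'/\ell\rceil$ records. The new mechanism is at most $2G^x+\nu$.

*Proof:* Apply Theorem 2 with $\epsilon=1$ and $\delta=e^{-2\ell'}/B'$. We have $\log(\delta_0/\delta)\le3\ell'+\log(2C_0)$, so it suffices that $C_0\ge C(4+\log(2C_0))$. Also $\ell'\le B'$, because $\ell\le B$. ∎

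### B. Pure Differential Privacy

*Lemma 5:* Let $M$ be $\ell$-private and $\Lambda$-bounded, and let $h:[0,\infty)\to[1,\infty)$ be nondecreasing. Define $\psi_0=0$ and $\psi_{k+1}=\psi_k+h(\psi_k)$. Let $K$ be the first index with $\psi_K\ge\Lambda+\ell$.

If $m\ge512B(1+K/\ell)$, some mechanism on $m$ records $4e^{-\ell}$-simulates $M$ and is $(h(t)+1,\,2e^{-t})$-DP for all $t\ge0$ simultaneously. It is also $(h(\Lambda+\ell)+1,\,0)$-DP.

*Proof:* Build the ladder with the strategy $\nu$ from Definition 3, and normalize
$$H^x=\sum_{k=0}^Ke^{-\psi_k}P_k^x+e^{-\ell}\nu .$$
Its mass is at least one and does not depend on $x$. The simulation bound follows from (5).

By (5), the term $k=K$ is at most $3e^{-\ell}\nu$. For $k<K$ with $\psi_k\le t$, inequality (4) gives
$$e^{-\psi_k}P_k^x\le e^{-\psi_k}P_k^{x'}+2e^{h(t)}e^{-\psi_{k+1}}P_{k+1}^{x'}.$$
The remaining terms have total mass at most $2e^{-t}$, and there are none if $t\ge\Lambda+\ell$. Apart from those terms, $H^x$ is at most $(1+2e^{h(t)})H^{x'}\le e^{h(t)+1}H^{x'}$. ∎

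*Theorem 3:* Let $M$ be $\ell$-private and $\Lambda$-bounded, and let $0<\epsilon\le1$. Whenever
$$m\ge\frac{CB}{\epsilon}\left(1+\frac\Lambda\ell\right),$$
some $(\epsilon,0)$-DP mechanism on $m$ records $4e^{-\ell}$-simulates $M$.

*Proof:* Lemma 5 with $h\equiv1$ gives $(2,0)$-DP with $K=\lceil\Lambda+\ell\rceil$. Apply Lemma 1 with sampling rate at most $\epsilon/7$. ∎

### C. Truncated Concentrated Differential Privacy

Define
$$\kappa(t)=\omega\log\left(1+\frac{\sqrt{t/\rho}}{\omega}\right),\qquad J=\min\{\omega,1/\rho\}.$$
For $\omega=\infty$, expressions are read as limits, so that $\kappa(t)=\sqrt{t/\rho}$.

*Theorem 4:* Let $M$ be $\ell$-private and $\Lambda$-bounded. Let $0<\rho\le1$ and $\max\{2,\rho^{-1/2}\}\le\omega\le\infty$, and let $s\ge1$ be an integer. Whenever
$$m\ge C^sB\left(\frac{\kappa(\Lambda)}{\ell}+J\rho^{-1/(2s)}\right),\tag{7}$$
some $(\rho,\omega)$-tCDP mechanism on $m$ records $7e^{-\ell}$-simulates $M$.

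*Proof:* We apply Corollary 1 a total of $s$ times to control small privacy losses. We then apply Lemma 5 once to control large ones.

*Construction.* Put
$$\sigma=\rho/10^4,\qquad\bar\omega=100\,\omega,\qquad\varphi(u)=\min\{u^2/\sigma,\ \bar\omega u\}.$$
Note that $\bar\omega\sqrt\sigma\ge1$. Let $\beta=(4/\sqrt\sigma)^{1/s}$ and $u_j=\sqrt\sigma\,\beta^{j-1}$, so that $u_{s+1}=4$. Set $\ell_0=\ell$ and
$$\ell_j=\ell+\varphi(u_{j+1})+\log(1/\sqrt\sigma)+j\qquad(1\le j\le s).$$

Start from $M_0=M$ and use the same $\nu$ throughout. Corollary 1 yields $\ell_j$-private mechanisms $M_j$ on
$$B_j\le(2C_0)^jB\ell_j/\ell$$
records, where $M_j$ simulates $M_{j-1}$ with error $4e^{-\ell_{j-1}}$. By induction $M_j\le3^je^\Lambda\nu$, so $M_s$ is $(\Lambda+2s)$-bounded.

Let $Q$ be the result of applying Lemma 5 to $M_s$ with
$$h=1+h_1,\qquad h_1(t)=\sqrt{\sigma t/32}+t/(8\bar\omega).$$
Since $\ell_{j+1}\ge\ell_j+1$, summing the errors shows that $Q$ simulates each $M_j$ with error at most $7e^{-\ell_j}$. The case $j=0$ is the simulation claim.

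*Sample size.* Lemma 5 requires $m\ge512B_s(1+K/\ell_s)$. We will also need $m\ge2B_j/u_j$ for $1\le j\le s$.

We have $\varphi(u)/u=O(J)$ for $u\le4$, as well as $\sigma^{-1/2}\le100J$ and $\log(1/\sqrt\sigma)\le s\beta$. Hence
$$\frac{\ell_j}{\ell u_j}\le\beta\,\frac{\varphi(u_{j+1})}{u_{j+1}}+\frac{1+s+s\beta}{\sqrt\sigma}=O\big(sJ\rho^{-1/(2s)}\big).\tag{8}$$

To bound $K$, note that $\psi_k\ge1$ and $\psi_{k+1}\le4\psi_k$ for $k\ge1$. Thus $\int_{\psi_k}^{\psi_{k+1}}dt/h_1(t)\ge1/4$ for these $k$. On the other hand,
$$\int_0^\Lambda\frac{dt}{h_1(t)}=16\bar\omega\log\left(1+\frac{\sqrt\Lambda}{\sqrt2\,\bar\omega\sqrt\sigma}\right)\le1600\,\kappa(\Lambda).$$
The sequence therefore passes $\Lambda$ within $6400\kappa(\Lambda)+2$ steps. Every later step has length at least one, and $\ell_s\ge s+2$. It follows that $K\le6400\kappa(\Lambda)+3\ell_s$. Together with (8) and $u_s\le4$, this shows that (7) implies all the requirements on $m$.

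*Privacy profile.* Let $\delta(u)$ be the least number for which $Q$ is $(u,\delta(u))$-DP. We claim that
$$\delta(u)\le1100\sqrt\sigma\,e^{-\varphi(u)}\qquad(u\ge0).\tag{9}$$

First let $u_j\le u\le u_{j+1}$ with $1\le j\le s$. By Lemma 1, the subsampled version of $M_j$ is $(u_j,e^{-2\ell_j})$-DP. Since $Q$ is within $7e^{-\ell_j}$ of it,
$$\delta(u)\le e^{-2\ell_j}+7(1+e^4)e^{-\ell_j}\le400\sqrt\sigma\,e^{-\varphi(u)}.$$

Next let $u\le u_1=\sqrt\sigma$. Then $\varphi(u)\le1$ and $\delta(u)\le\delta(u_1)+e^{u_1}-1\le402\sqrt\sigma$, which gives (9).

Finally let $u\ge4$. Then $h(2\varphi(u))+1\le2+u/2\le u$, so Lemma 5 gives $\delta(u)\le2e^{-2\varphi(u)}$. In this range $\varphi(u)\ge\sigma^{-1/2}\ge\log(1/\sqrt\sigma)$, and (9) follows again.

*Rényi divergence.* Let $1<\alpha<\omega$ and $\lambda=\alpha-1$. Then
$$\int_0^\infty e^{\lambda u-\varphi(u)}du\le\sqrt{\pi\sigma}\,e^{\lambda^2\sigma/4}+2/\bar\omega\le4\sqrt\sigma\,e^{\lambda^2\sigma/4}.$$
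Lemma 2 and (9) give
$$e^{\lambda D_\alpha}\le1+8800\,\sigma\lambda\alpha\,e^{\lambda^2\sigma/4}\le\exp\big(\lambda^2\sigma/4+8800\,\sigma\lambda\alpha\big)\le e^{\lambda\alpha\rho}.\qquad∎$$

*Remark 2:* The restriction $\rho\omega^2\ge1$ covers the range in which the conversion used in [1, Lemma 2] is informative. That conversion needs $\delta\ge e^{-(\omega-1)^2\rho}$, which exceeds $1/e$ when $\rho\omega^2<1$.

### D. Consequences for Federated Learning

*Corollary 2. (Non-iid Data):* Consider any protocol with $n$ clients, where client $i$ runs an $\ell_i$-private mechanism on $B_i$ independent records from an arbitrary distribution $\mathcal D_i$. Convert each client by one of Theorems 2–4 whose hypotheses it satisfies, and give it the required number of independent records from $\mathcal D_i$. Leave the server unchanged.

Then each client has its chosen privacy guarantee on all datasets. The joint law of all messages and the final model changes by at most $7\sum_ie^{-\ell_i}$ in total variation.

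*Proof:* Privacy was proved against every environment. For accuracy, fix all datasets and replace the converted clients by subsampled original clients, one at a time. In step $i$, the other parties form a randomized environment for client $i$, so the law changes by at most $7e^{-\ell_i}$. Now average over the datasets. Each subsample consists of $B_i$ independent draws from $\mathcal D_i$, so the last protocol in the sequence has the original law. ∎

*Corollary 3. (Constant Overhead):* Let $0<c_1\le1\le c_2$ and $B\ge e^{8/c_1}$. Suppose that $M$ is $(1,B^{-1-c_1})$-DP and $B^{c_2}$-bounded. For $\rho$ and finite $\omega$ as in Theorem 4, some $(\rho,\omega)$-tCDP mechanism simulates $M$ with error $7B^{-c_1/2}$ using
$$m=O\big(\omega(c_2/c_1+\rho^{-1/2})\,B\big)$$
records, however many rounds the protocol has.

*Proof:* Take $\ell=(c_1/2)\log B$ and $s=1$. Then $\kappa(B^{c_2})\le c_2\omega\log B$ and $J\le\omega$. ∎

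## VI. Lower Bounds

Consider the following task. Records are drawn independently from an unknown distribution supported on at most $N$ elements of $[U]$. The client must output an element of the support.

*Theorem 5:* Let $\ell\ge4$, and let $N\ge1$ and $U\ge2$ be integers. Put $B=N\lceil40\ell\rceil$, $\delta_0=e^{-2\ell}/B$ and $\Lambda=\log(U+1)$. Some one-round, $\ell$-private, $\Lambda$-bounded mechanism $M$ on $B$ records solves the task with probability at least $0.99$.

Let $Q$ be any mechanism on $m$ records that solves the task with probability at least $1/2$ for every such distribution. This includes every $1/4$-simulation of $M$.

a) If $Q$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$, $0<\delta\le\epsilon\delta_0$ and $U\ge\epsilon/\delta$, then
$$m\ge\frac{cB}\epsilon\left(1+\frac{\log(\epsilon\delta_0/\delta)}\ell\right).$$

b) If $Q$ is $(\epsilon,0)$-DP with $0<\epsilon\le1$ and $U\ge\delta_0^{-2}$, then $m\ge(cB/\epsilon)(1+\Lambda/\ell)$.

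c) If $Q$ is $(\rho,\omega)$-tCDP with $\omega\ge2$ and $\kappa(\log U)\ge2\kappa(\log4N)+2\log4N$, then $m\ge cB\kappa(\Lambda)/\ell$.

*Proof: The mechanism $M$.* Give weight $e^{j/4}$ to each element that occurs $j\ge1$ times, and weight zero to absent elements. Give the failure symbol $\bot$ weight
$$w=N(e^{B/(4N)}-1)/100.$$
Output a symbol with probability proportional to its weight. When at most $N$ elements occur, Jensen's inequality shows that their weights sum to at least $100w$. The success probability is thus at least $0.99$.

Since $w\ge5$, replacing a record changes the total weight by a factor of at most $e^{1/4}$. Each individual weight shrinks by a factor of at most $e^{1/4}$, except possibly that of one element whose count falls from one to zero. So $M$ is $(1/2,e^{1/4}/w)$-DP. Moreover,
$$Be^{1/4}/w\le\frac{129\cdot41\ell}{e^{10\ell}-1}\le e^{-2\ell}.$$
There are $U+1$ outputs, so $M$ is $\Lambda$-bounded. Note that $N\ge B/(41\ell)$.

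*The hard instance.* Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $[U]$. Each record independently receives a uniform type $j\in[N]$ and takes the value $\zeta_j$. Let $t_j$ be the number of records of type $j$. For $0<\epsilon\le1$,
$$\mathbb E\,e^{\epsilon t_j}\le e^{2\epsilon m/N}.\tag{10}$$

Condition on the types, and let $\pi_j$ be the probability that $Q$ outputs $\zeta_j$. The conditional success probability is at most $\sum_j\pi_j$. Replace the records of type $j$ by a fixed record, one at a time. After $t_j$ steps the input is independent of $\zeta_j$, so $Q$ outputs $\zeta_j$ with probability at most $1/U$. At each step, the two joint laws of $\zeta$ and the output satisfy the privacy inequality of $Q$, by averaging over $\zeta$.

*Parts a) and b).* Iterating the DP inequality gives $\pi_j\le e^{\epsilon t_j}(1/U+\delta/\epsilon)$. By (10),
$$m\ge\frac N{2\epsilon}\log\frac1{2N(1/U+\delta/\epsilon)}.$$
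In a), the logarithm is at least $\log(\epsilon/(4N\delta))\ge2\ell+\log(\epsilon\delta_0/\delta)$. In b), we have $2N\le\sqrt U$, so the logarithm is at least $\Lambda/4$, and $\Lambda\ge\ell$. Both claims follow.

*Part c).* Put $t^*=2m/N+\log4N$. By (10) with $\epsilon=1$ and a union bound, $\max_jt_j>t^*$ has probability at most $1/4$. Hence, for some assignment of types and some $j$, we have $t_j\le t^*$ and $\pi_j\ge1/(4N)$.

Suppose that one replacement changes the probability of outputting $\zeta_j$ from $e^{-\psi}$ to $e^{-\psi'}$. Data processing for the Rényi divergence gives
$$\psi'\le\psi+\psi/\lambda+(\lambda+1)\rho\qquad(0<\lambda<\omega-1).$$
Letting $\lambda\to\min\{\omega-1,\sqrt{\psi/\rho}\}$, we obtain
$$\psi'\le\psi+\frac\psi{\omega-1}+2\sqrt{\rho\psi}+\rho\le\Big((1+1/\omega)\sqrt\psi+\sqrt\rho\Big)^2.$$
This implies $\kappa(\psi')\le\kappa(\psi)+1$, and therefore $\kappa(\log U)\le\kappa(\log4N)+t^*$. The hypothesis now gives $m\ge N\kappa(\log U)/4$. Finally, $\kappa$ is concave, $\kappa(0)=0$ and $\Lambda\le2\log U$, so $m\ge N\kappa(\Lambda)/8$. ∎

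*Remark 3:* In the ranges of Theorem 5, the sample sizes of Theorems 2 and 3 are optimal up to absolute constants. So is that of Theorem 4 with $s=1$ whenever $\kappa(\Lambda)/\ell\ge J/\sqrt\rho$. For any given $\rho$, $\omega$ and $\ell$, this holds for all large $\Lambda$.

For smaller $\Lambda$ a gap remains. If $\Lambda\ge1/\rho$, then $\kappa(\Lambda)\ge J\log2$. Choosing $s=\lceil\sqrt{\log(2/\rho)}\rceil$ then bounds the overhead by $\kappa(\Lambda)\exp(O(\sqrt{\log(2/\rho)}))$. For constant $\ell$, this exceeds the bound in c), where that bound applies, by a factor subpolynomial in $1/\rho$.

## VII. Conclusion

Every $\ell$-private interactive client can be converted to approximate DP with arbitrarily small $\delta$. If it is also $\Lambda$-bounded, it can be converted to pure DP and to tCDP. In the ranges identified above, the sample cost matches a lower bound that already holds for one round. With $\delta_0\le B^{-1-\Omega(1)}$, records of polynomial length and fixed finite tCDP parameters, the choice of tCDP made in [1] costs at most a constant factor in local sample size.

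The construction uses exact transcript probabilities and a recursion over all future queries, so it is not an efficient training method. We leave open both efficient versions for structured protocols and the gap for small $\rho$ in Remark 3.

## References

[1] L. Chen, X. Ding, Z. Bao, P. Zhou, and H. Jin, "Differentially private federated learning on non-iid data: Convergence analysis and adaptive optimization," *IEEE Trans. Knowl. Data Eng.*, 2024, doi: 10.1109/TKDE.2024.3379001.

[2] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *Proc. STOC*, 2018.

[3] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. STOC*, 2009.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[5] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," 2024, *arXiv:2407.09690*.

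[6] Y. Huang and C. L. Canonne, "Lemmas of differential privacy," 2022, *arXiv:2211.11189*.

[7] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," 2025, *arXiv:2503.21071*.

[8] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *Proc. STOC*, 2023.

[9] G. Blanc, W. Pires, and T. Pitassi, "Differential privacy from axioms," 2025, *arXiv:2511.21876*.

[10] "Neighborhood growth and the sample complexity of differentially private learning," *arXiv:2612.50893*.

[11] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *Proc. PODS*, 2018.

[12] X. Lyu, "Composition theorems for interactive differential privacy," in *Proc. NeurIPS*, 2022.

[13] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," in *Proc. ACM CCS*, 2022.

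[14] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "User-level differential privacy with few examples per user," in *Proc. NeurIPS*, 2023.

[15] N. Li, W. Qardaji, and D. Su, "On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy," in *Proc. ASIACCS*, 2012.

[16] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[17] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *Proc. Privacy Enhancing Technol.*, 2022.

[18] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.
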